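# Minimum-Energy Model Predictive Control Converges Exponentially under the Hermes Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stage cost that depends only on the control is invariant under every state symmetry, but it carries no information about the state. For Model Predictive Control (MPC) with such a cost and a terminal equality constraint, Flaßkamp, Ober-Blöbaum, and Worthmann proved convergence for the kinematic mobile robot. We prove exponential convergence for two classes of smooth control-affine systems, from every feasible state and for every horizon longer than the time shift. The state constraint set is compact, and the control set is a compact convex neighborhood of zero.

The first class comprises all driftless systems, with energy and fuel costs and any bound on the number of constant control pieces. The second, which is our main result, comprises all systems with drift that satisfy the Hermes condition at an interior set point. Here the cost is convex and comparable to $\|u\|^p$ with $p>1$, and the controls are measurable or held constant on a fine grid. Counterexamples show that this theorem extends neither to $p=1$ nor to Sussmann's condition $\mathcal S(\theta)$ for any $\theta\in(0,1]$. The second counterexample uses the freedom to choose among minimizers.

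## 1 Introduction

Model Predictive Control (MPC) generates a feedback by repeatedly solving an Optimal Control Problem (OCP) on a horizon $T$ and applying the solution for a shorter time $\delta$. If the set point is prescribed as terminal state, the optimal value does not increase along the closed loop. To infer convergence, one usually requires the stage cost to reveal the state. Typical assumptions are positive definiteness [21], observability or detectability [15, 10], and strict dissipativity [2].

These assumptions fail if only the control is penalized and the uncontrolled system has further admissible equilibria. Symmetries produce this situation, since they move the set point to other equilibria at which resting costs nothing. The controller might then plan to wait before acting, and repeat that decision forever.

For unconstrained controllable linear systems with quadratic costs, such behavior is excluded by Kleinman [16] and by Kwon and Pearson [19]. For terminal equality constraints in nonlinear discrete-time systems, see also [1]. Arastou, Wang, and Weyer [3] recently studied nonlinear systems with state-independent costs. Assuming strict dissipativity, they obtain convergence to the set of optimal steady states, and they add a state penalty to stabilize a particular one.

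For nonholonomic systems, another line of work avoids terminal constraints by means of homogeneous approximations [7, 23]. Its latest results cover driftless systems and their fully actuated dynamic extensions at regular set points [17]. These results are local, and they need a sufficiently long horizon and a tailored state penalty.

The work closest to ours is that of Flaßkamp, Ober-Blöbaum, and Worthmann [8]. They consider the kinematic mobile robot with a terminal equality constraint, piecewise constant controls, and a sum of energy and fuel costs. By retiming trajectories, they show that optimal controls spread their effort evenly, and they deduce convergence of the closed loop [8, Theorem 20]. They name larger system classes as a goal. With drift, however, a retimed trajectory is in general no longer a trajectory.

We improve their theorem in three steps.

1. Their argument extends to all driftless systems and yields an explicit exponential rate, without any controllability assumption (Theorem 7). For the robot, an interior set point is asymptotically stable exactly when at least three control pieces are allowed (Corollary 8).
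2. Our main result, Theorem 10, admits drift. Let the Hermes condition hold at an interior set point, and let the cost be convex and comparable to $\|u\|^p$ with $p>1$. For measurable or finely sampled controls, the set point is then asymptotically stable for every $T>\delta$, and convergence is exponential on the whole feasible set. The key step shows that additional time saves a fixed fraction of the optimal cost (Proposition 9).
3. Theorem 10 becomes false for $p=1$ (Proposition 12). It also becomes false if the Hermes condition $\mathcal S(0)$ is replaced by $\mathcal S(\theta)$, however small $\theta>0$ is (Proposition 13).

Theorem 10 covers systems with controllable linearization, nonholonomic vehicles with actuator dynamics, and a rigid body with two torques. It needs no state penalty, detectability, dissipativity, or uniqueness of minimizers. We know of no earlier result of this generality for costs on the control alone.

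Sections 2 and 3 introduce the systems and the OCP. Section 4 contains the closed-loop results and Section 5 the counterexamples. Two auxiliary estimates are proved in the appendix.

## 2 System Dynamics and Controllability

Let $M$ be a connected $n$-dimensional Riemannian manifold, and let $d(x)$ be the distance from $x$ to the set point $x^\star$. We study
$$
\dot x=f_0(x)+\sum_{i=1}^m u_if_i(x),\qquad f_0(x^\star)=0, \tag{1}
$$
with smooth vector fields. The solution starting at $x$ is denoted by $\varphi_u(\cdot;x)$. The system is *driftless* if $f_0\equiv0$.

**Example 1 (Mobile Robot).** The robot of [8] is the driftless system
$$
\dot x_1=u_1\cos x_3,\qquad \dot x_2=u_1\sin x_3,\qquad \dot x_3=u_2 .
$$
We take $M=\mathbb R^3$ and $x^\star=0$. Constant controls generate its trim primitives.

For a formal iterated Lie bracket of $f_0,\dots,f_m$, let $n_i$ be the number of occurrences of $f_i$. The fields themselves count as brackets. A bracket is *bad* if $n_0$ is odd and $n_1,\dots,n_m$ are even. Its *$\theta$-weight* is $\theta n_0+n_1+\dots+n_m$. Its *symmetrization* is the sum of its images under all permutations of $f_1,\dots,f_m$.

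**Definition 2 (Sussmann and Hermes Conditions).** The *rank condition* holds if the values of the brackets span $T_{x^\star}M$. For $\theta\in[0,1]$, condition $\mathcal S(\theta)$ requires in addition that, at $x^\star$, the symmetrization of each bad bracket is a linear combination of brackets of strictly smaller $\theta$-weight. The *Hermes condition* is $\mathcal S(0)$.

Let $E_s$ be the span of the values at $x^\star$ of all brackets with $n_1+\dots+n_m\le s$. Under the rank condition, $r$ denotes the least $s$ with $E_s=T_{x^\star}M$. We use two classical results.

**(F1)** (Sussmann [24], see also [6, Theorem 3.29].) If $\mathcal S(\theta)$ holds for some $\theta\in[0,1]$, the system is small-time locally controllable. In particular, for every $\tau>0$, all states in some neighborhood of $x^\star$ can be steered to $x^\star$ in time $\tau$ by measurable controls with $\|u(t)\|\le1$.

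**(F2)** (Krener's construction [18].) Suppose that the Lie algebra of a family of smooth vector fields spans the tangent space of an $N$-dimensional manifold at $x$. Then there are arbitrarily small $s\in(0,\infty)^N$, each with members $g_1,\dots,g_N$ of the family, such that $t\mapsto e^{t_Ng_N}\circ\dots\circ e^{t_1g_1}(x)$ has rank $N$ at $t=s$.

**Example 3 (Systems with Drift).** The Hermes condition holds in the following cases.

(a) The linearization at $x^\star$ is controllable. Then $E_1=T_{x^\star}M$.

(b) The system has the form
$$
\dot q=G(q)v,\qquad \dot v=\Gamma(q)[v,v]+B(q)u,\qquad x^\star=(q^\star,0),
$$
where $\Gamma(q)$ is bilinear, $B(q)$ is invertible, and the columns of $G$ satisfy the rank condition at $q^\star$. This includes the robot with actuator dynamics. The $f_i$ span the velocity directions, and the fields $[f_i,f_0]$ restrict on $\{v=0\}$ to the columns of $GB$. This gives the rank condition. The $q$-component of a bracket is homogeneous of degree $n_0-n_1-\dots-n_m$ in $v$, cf. [20]. For a bad bracket this degree is odd, so its value at $x^\star$ is a velocity direction and lies in $E_1$.

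(c) The attitude of a rigid body is controlled by torques about two principal axes with different moments of inertia, and $x^\star$ is a rest state. The bracket $[f_1,[f_2,f_0]]$ and its bracket with $f_0$ supply the two directions missing from $E_1$, so $r=2$. A bad bracket with two control fields involves only one torque. It is tangent to the manifold of rotations about the corresponding axis, so its value lies in $E_1$.

## 3 Optimal Control with Invariant Stage Costs

Throughout, $\mathbb X\subseteq M$ is compact and contains $x^\star$. It need not be convex, so obstacles are allowed. The set $\mathbb U\subset\mathbb R^m$ is a compact convex neighborhood of $0$. The stage cost $\ell:\mathbb U\to\mathbb R_{\ge0}$ is continuous, convex, and *of order* $p\ge1$, meaning that
$$
\underline c\,\|u\|^p\le\ell(u)\le\bar c\,\|u\|^p\qquad(u\in\mathbb U) \tag{2}
$$
for some $\underline c,\bar c>0$. The cost used in [8] is
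$$
\ell(u)=c_1\|u\|_R^2+c_2\|u\|_F,\qquad c_1>0,\quad c_2\ge0. \tag{3}
$$
Here $\|u\|_R^2=u^\top Ru$ with $R$ symmetric positive definite, and $\|\cdot\|_F$ is an arbitrary norm that measures fuel consumption. This cost has order $2$ if $c_2=0$ and order $1$ otherwise.

We consider three classes of $\mathbb U$-valued controls:

- **(M)** all measurable controls;
- **(P)** piecewise constant controls with at most $S$ pieces and free switching times, as in [8];
- **(H)** controls that are constant on each interval $[ih,(i+1)h)$, where all horizons and time shifts are multiples of $h>0$.

For a fixed class, $\mathcal U_\tau(x)$ is the set of its controls on $[0,\tau]$ whose trajectory from $x$ stays in $\mathbb X$ and ends at $x^\star$. The OCP is
$$
V_\tau(x):=\inf_{u\in\mathcal U_\tau(x)}J_\tau(u),\qquad J_\tau(u):=\int_0^\tau\ell(u(t))\,dt, \tag{4}
$$
with $\inf\emptyset=\infty$. A finite infimum is attained. For (P) and (H), the parameters range over a compact set. For (M), a minimizing sequence has a weak-$*$ convergent subsequence. Its trajectories converge uniformly because (1) is affine in $u$, and $J_\tau$ is lower semicontinuous because $\ell$ is convex.

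**Lemma 4.** For each $T>0$ there is $C_0>0$ such that
$$
d(\varphi_u(t;x))\le C_0J_T(u)^{1/p}\qquad\text{for all }x\in\mathbb X,\ u\in\mathcal U_T(x),\ t\in[0,T].
$$

*Proof.* Since $f_0(x^\star)=0$ and $\mathbb X$ is compact, the speed of a trajectory in $\mathbb X$ is at most $C(d+\|u\|)$. Gronwall's inequality, applied backwards from time $T$, bounds $d$ by $Ce^{CT}\|u\|_{L^1}$. Hölder's inequality and (2) give the claim. ∎

## 4 Model Predictive Control for Control-Affine Systems

We use the fixed-horizon scheme of [8]. A state $x$ is *feasible* if $V_T(x)<\infty$.

**Algorithm 5.** Fix $0<\delta<T$ and a feasible state $x^0$. For $k=0,1,\dots$:

1. Choose any minimizer $u^k\in\mathcal U_T(x^k)$ of (4).
2. Apply $u^k$ for time $\delta$ and put $x^{k+1}:=\varphi_{u^k}(\delta;x^k)$.

We write $x^{\rm MPC}$ for a resulting trajectory. The scheme is *recursively feasible* if every $x^k$ is feasible. By Lemma 4,
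$$
d(x^{\rm MPC}(t))\le C_0V_T(x^k)^{1/p}\qquad\text{for }k=\lfloor t/\delta\rfloor. \tag{5}
$$
We call $x^\star$ *asymptotically stable* if the feasible set is a neighborhood of $x^\star$, all closed-loop trajectories converge to $x^\star$, and $\sup_t d(x^{\rm MPC}(t))\to0$ as $x^0\to x^\star$, uniformly in the choice of minimizers.

### 4.1 Energy and Fuel Consumption for Driftless Systems

Let $\underline\rho$ be the radius of the largest $\|\cdot\|_R$-ball about $0$ contained in $\mathbb U$, and let $\bar\rho:=\max_{\mathbb U}\|u\|_R$. Put
$$
\kappa:=\Big(\frac{\underline\rho}{\bar\rho}\Big)^2\,\frac{\min_{\|u\|_R=1}\|u\|_F}{\max_{\|u\|_R=1}\|u\|_F}\in(0,1].
$$
The next proposition uses the retiming idea of [8, Proposition 18 and Corollary 21].

**Proposition 6 (Distribution of the Effort).** Let $f_0\equiv0$, let $\ell$ be given by (3), and consider class (M) or (P). Every minimizer $u\in\mathcal U_T(x)$ satisfies
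$$
\operatorname{ess\,inf}\|u\|_R\ \ge\ \min\{\underline\rho,\ \operatorname{ess\,sup}\|u\|_R\}.
$$

*Proof.* Suppose not, and choose $\alpha<\beta$ strictly between the two sides. The sets $A=\{t:\|u(t)\|_R\le\alpha\}$ and $B=\{t:\|u(t)\|_R\ge\beta\}$ have positive measure. For small $\varepsilon>0$ define
$$
\chi=1-\varepsilon\frac{\mathbf 1_A}{|A|}+\varepsilon\frac{\mathbf 1_B}{|B|},\qquad \vartheta(t)=\int_0^t\chi,\qquad \tilde u(\vartheta(t))=\frac{u(t)}{\chi(t)}.
$$
The map $\vartheta$ is a bi-Lipschitz bijection of $[0,T]$, and $\tilde u$ generates the same path as $u$. Its values lie in $\mathbb U$, on $\vartheta(A)$ because $\alpha<\underline\rho$ and on $\vartheta(B)$ by convexity. In class (P), no new pieces arise. Hence $\tilde u$ is admissible, and
$$
J_T(\tilde u)=\int_0^T\Big(\frac{c_1\|u\|_R^2}{\chi}+c_2\|u\|_F\Big)dt .
$$
The derivative of this expression at $\varepsilon=0$ is at most $c_1(\alpha^2-\beta^2)<0$, which contradicts optimality. ∎

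**Theorem 7.** Let $f_0\equiv0$ and let $\ell$ be given by (3). Consider class (M), or class (P) with any $S\ge1$.

1. Algorithm 5 is recursively feasible, and
$$
V_T(x^{k+1})\le(1-\kappa\delta/T)\,V_T(x^k).
$$
In particular, $x^{\rm MPC}$ converges exponentially to $x^\star$.
2. If $c_2=0$ and $V_T(x^k)<c_1T\underline\rho^2$, then $V_T(x^{k+1})\le(1-\delta/T)^2V_T(x^k)$. In class (M), equality holds.
3. Let $x^\star\in\operatorname{int}\mathbb X$ and let the rank condition hold. Then $x^\star$ is asymptotically stable in class (M), and in class (P) if $S\ge2n$.

*Proof.* (1) By Proposition 6, $\|u^k(t)\|_R\ge(\underline\rho/\bar\rho)\|u^k(t')\|_R$ for almost all $t,t'$. Hence $\ell(u^k(t))\ge\kappa\,\ell(u^k(t'))$. Averaging over $t'$ gives
$$
\int_0^\delta\ell(u^k)\,dt\ge\frac{\kappa\delta}{T}V_T(x^k).
$$
Let $\lambda=1-\delta/T$. The control $t\mapsto\lambda u^k(\delta+\lambda t)$ belongs to $\mathcal U_T(x^{k+1})$. Stretching the tail in this way needs no additional piece. It multiplies the energy cost of the tail by $\lambda$ and preserves its fuel cost. This proves the inequality, and (5) gives exponential convergence.

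(2) The hypothesis gives $\operatorname{ess\,inf}\|u^k\|_R<\underline\rho$. By Proposition 6, $\|u^k\|_R$ is almost everywhere equal to a constant $\alpha_k<\underline\rho$. The stretched tail therefore costs $\lambda^2V_T(x^k)$. In turn, $\|u^{k+1}\|_R$ equals a constant $\alpha_{k+1}\le\lambda\alpha_k$.

In class (M), concatenate $u^k|_{[0,\delta]}$ with $u^{k+1}$ and traverse the resulting path in time $T$ with constant effort. This effort is $\delta\alpha_k/T+\alpha_{k+1}\le\alpha_k$, so the control belongs to $\mathcal U_T(x^k)$. Optimality of $u^k$ forces $\alpha_{k+1}=\lambda\alpha_k$.

(3) By (1) and (5), it suffices to show that $V_T(x)\to0$ as $x\to x^\star$. Apply (F2) to $f_1,\dots,f_m$ at $x^\star$, and compose the resulting map with $e^{-s_1g_1}\circ\dots\circ e^{-s_ng_n}$. The composition is a local diffeomorphism that sends $s$ to $x^\star$. Thus every point near $x^\star$ is reached from $x^\star$ along $2n$ arcs of the fields $\pm f_i$, of total duration at most $3\|s\|_1$. Traverse them backwards in time $T$. For small $s$, this gives an admissible control of size $O(\|s\|_1)$. Since $s$ can be taken arbitrarily small, the claim follows. ∎

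Part 1 contains the convergence theorem of [8]. Convergence alone does not imply stability, and for the robot the dividing line can be found exactly.

**Corollary 8.** For Example 1 with cost (3), class (P), and $0\in\operatorname{int}\mathbb X$, the origin is asymptotically stable if and only if $S\ge3$.

*Proof.* A constant control of duration $\tau$ that changes the heading from $\alpha$ to $\beta$ changes the position by
$$
\tau u_1\operatorname{sinc}\tfrac{\beta-\alpha}{2}\,\Big(\cos\tfrac{\alpha+\beta}{2},\ \sin\tfrac{\alpha+\beta}{2}\Big),\qquad \operatorname{sinc}s=\frac{\sin s}{s}.
$$

Let $S\ge3$, let $x\ne0$ be small, and put $\eta=\|x\|^{1/2}$. Use three pieces of length $T/3$ with headings $x_3\to\eta\to-\eta\to0$, and take $u_1=0$ on the first. The other two displacements have directions $0$ and $-\eta/2$. They can cancel $(x_1,x_2)$ with $u_1=O(\|x\|/\eta)=O(\eta)$. Hence $V_T(x)\to0$ as $x\to0$, and stability follows as above.

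Let $S\le2$, and suppose that $x^0=(0,\varepsilon,0)$ with $\varepsilon\neq0$ is feasible. If $\beta$ is the heading after the first piece, all displacements are parallel to $(\cos\frac\beta2,\sin\frac\beta2)$. This forces $|\beta|\ge\pi$. Thus $|x_3^{\rm MPC}(t)|\ge\pi\delta/T$ for some $t\le\delta$, however small $\varepsilon$ is. So either stability fails or the feasible set is not a neighborhood of $0$. ∎

### 4.2 Minimizing Energy in the Presence of Drift

After one MPC step, the remaining plan has length $T-\delta$, while the new OCP has horizon $T$. We show that the extra time saves a fixed fraction of the cost. This gives a decrease even if no effort was spent during the step.

The proof compares a plan with competitors obtained by replacing its tails, a device familiar from suboptimality estimates in MPC [11, 22]. There, the new tail is bounded in terms of a state penalty. Here it is bounded in terms of the $L^1$-norm of the old tail. Since $p>1$, this lets us propagate smallness backwards from the terminal state.

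**Proposition 9 (Benefit of Additional Time).** Let $p>1$ and $0<\delta<T$, and consider class (M) or (H). Suppose that there are $K,\Lambda>0$ such that
$$
\tau\le T,\quad u\in\mathcal U_\tau(x),\quad\|u\|_{L^1}\le\Lambda\qquad\Longrightarrow\qquad V_\delta(x)\le K\|u\|_{L^1}^p. \tag{6}
$$
Let $\bar u=\max_{\mathbb U}\|u\|$, and choose $\eta>0$ with $\eta^{p-1}K\le2^{-p}\underline c$ and $\eta\bar u\le\Lambda/2$. In class (H), assume $h\le\eta$. Put
$$
N=\Big\lceil\frac{2T}{\eta}\Big\rceil,\qquad \gamma=2^{-Np}\min\Big\{1,\frac{K(\Lambda/2)^p}{T\bar c\,\bar u^p}\Big\}.
$$
Then
$$
V_T(x)\le(1-\gamma)\,V_{T-\delta}(x)\qquad\text{for all }x\in\mathbb X. \tag{7}
$$

*Proof.* Let $u\in\mathcal U_{T-\delta}(x)$ have cost $J$. Extending $u$ by zero shows that $V_T(x)\le J$. Define $D\ge0$ by $KD^p=J-V_T(x)$. We must prove $KD^p\ge\gamma J$.

Choose times $T-\delta=t_0\ge t_1\ge\dots\ge t_N=0$ with gaps at most $\eta$. In class (H), they can be taken on the grid, because some multiple of $h$ lies in $[\eta/2,\eta]$. Set
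$$
L_i=\int_{t_i}^{t_0}\|u\|\,dt,\qquad Q_i=\int_{t_i}^{t_0}\ell(u)\,dt .
$$

Let $i\ge1$ and suppose that $L_i\le\Lambda$. By (6), the state $\varphi_u(t_i;x)$ can be steered admissibly to $x^\star$ in time $\delta$ at cost at most $KL_i^p$. Follow $u$ until $t_i$, apply this steering control, and then rest. Since $t_i+\delta\le T$, the resulting control belongs to $\mathcal U_T(x)$. Thus $V_T(x)\le J-Q_i+KL_i^p$, so
$$
Q_i\le K(D^p+L_i^p)\le K(D+L_i)^p. \tag{8}
$$
Hölder's inequality on $[t_i,t_{i-1}]$, together with (2) and (8), gives
$$
(L_i-L_{i-1})^p\le\eta^{p-1}Q_i/\underline c\le2^{-p}(D+L_i)^p .
$$
Taking $p$-th roots and rearranging, we obtain
$$
D+L_i\le2(D+L_{i-1}). \tag{9}
$$

Assume first that $2^ND\le\Lambda/2$. We claim that $L_i\le\Lambda$ and $D+L_i\le2^iD$ for all $i\le N$. This holds for $i=0$, since $L_0=0$. If it holds for $i-1$, then $L_{i-1}\le\Lambda/2$. Hence $L_i\le L_{i-1}+\eta\bar u\le\Lambda$, and (9) completes the induction. Now (8) with $i=N$ gives $J=Q_N\le2^{Np}KD^p$.

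If instead $2^ND>\Lambda/2$, then $KD^p>2^{-Np}K(\Lambda/2)^p$, while $J\le T\bar c\,\bar u^p$. In both cases $KD^p\ge\gamma J$. ∎

The Hermes condition provides (6), and this yields the main result.

**Theorem 10.** Let (1) satisfy the Hermes condition at $x^\star\in\operatorname{int}\mathbb X$. Let $\ell$ have order $p>1$, and let $0<\delta<T$ be arbitrary. There are $\gamma\in(0,1)$ and $C,h_0>0$ such that the following holds in class (M), and in class (H) for $h\le h_0$.

Algorithm 5 is recursively feasible and $x^\star$ is asymptotically stable. For every feasible $x^0$, every choice of minimizers, and all $k\ge0$ and $t\ge0$,
$$
V_T(x^{k+1})\le(1-\gamma)V_T(x^k),\qquad d(x^{\rm MPC}(t))\le C\,d(x^0)^{1/r}\,(1-\gamma)^{t/(p\delta)} .
$$

*Proof.* Take $C_1,\Lambda,h_1$ from Proposition 14 in Appendix A. Its two assertions give (6) with $K=C_1^{1+p}$. Choose $\eta$ and $\gamma$ as in Proposition 9, and put $h_0=\min\{h_1,\eta\}$.

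The tail $u^k(\delta+\cdot)$ belongs to $\mathcal U_{T-\delta}(x^{k+1})$. By (7),
$$
V_T(x^{k+1})\le(1-\gamma)V_{T-\delta}(x^{k+1})\le(1-\gamma)V_T(x^k)<\infty .
$$
By Proposition 14(i), all states in a neighborhood of $x^\star$ are feasible and satisfy $V_T(x)\le V_\delta(x)\le C'd(x)^{p/r}$. Since $V_T\le T\bar c\,\bar u^p$ on the feasible set, the bound $V_T(x)\le C'd(x)^{p/r}$ extends to all feasible states after enlarging $C'$. Inserting these inequalities into (5) proves the remaining claims. ∎

The theorem applies to (3) with $c_2=0$. It also applies to $c_1\|u\|_R^2+c_2\|u\|_F^p$ for every $p\in(1,2]$.

**Remark 11 (Inexact Optimization).** It suffices to compute admissible controls with $J_T(u^k)\le(1+\gamma)V_T(x^k)$. The same argument then gives $J_T(u^{k+1})\le(1-\gamma^2)J_T(u^k)$, and Lemma 4 yields the exponential state estimate with a larger constant and $\gamma^2$ in place of $\gamma$.

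## 5 Pitfalls: Fuel Costs and Weaker Controllability

In this section, all controls are of class (M).

### 5.1 Fuel Consumption with Drift

Without drift, Theorem 7 allows $c_2>0$. With drift, any positive fuel weight can destroy convergence, even if the linearization is controllable.

**Proposition 12.** Let $c_1,c_2>0$, and consider
$$
\dot x=x(1-x)+u,\qquad \ell(u)=c_1u^2+c_2|u|,\qquad \mathbb X=[-1,2],\quad\mathbb U=[-1,1],\quad x^\star=0 .
$$
Let $T\ge\delta+T_0$, where $T_0=3+\ln(1+2c_1/c_2)+\pi\sqrt{c_1/c_2}$. Then every $x^0\in(1,2)$ is feasible, and every closed-loop trajectory starting there converges to $1$.

*Proof.* Write $f(x)=x(1-x)$ and $v=-u$. The control $v\equiv1$ gives $\dot x\le-3/4$ and reaches $0$ before time $3$, so $x^0$ is feasible. Outside $(-1,2)$ we have $\dot x\le-1$ for all controls. Hence every trajectory from $x^0$ to $0$ stays in $(-1,2)$, and the state constraint can be dropped.

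For a minimizer, Pontryagin's maximum principle provides $\lambda_0\in\{0,1\}$ and a solution of $\dot\mu=(2x-1)\mu$, not both zero. The value $v(t)$ maximizes $\mu v-\lambda_0\ell(v)$ over $[-1,1]$, and $H=\mu(v-f(x))-\lambda_0\ell(v)$ is constant.

The sign of $\mu$ is constant. If $\mu\le0$, then $v\le0$ and $x$ stays above $1$. If $\mu>0$ and $\lambda_0=0$, then $v\equiv1$ and $x$ passes $0$ too early. Therefore $\mu>0$, $\lambda_0=1$, and
$$
v=\min\{1,(\mu-c_2)_+/(2c_1)\},\qquad H\ge-\mu(0)f(x^0)>0 .
$$

Whenever $x\in[0,1]$, the inequality $H>0$ gives $v>f(x)\ge0$, so $\dot x<0$. If $v=1$, then $-\dot x\ge3/4$. Otherwise $\mu=c_2+2c_1v$, and $H>0$ gives $(v-f)^2\ge c_2f/c_1$. Thus the trajectory crosses $[0,1]$ once, and this crossing ends at time $T$. Its duration is at most
$$
\int_0^1\Big(\frac43+\sqrt{\frac{c_1}{c_2\,x(1-x)}}\Big)dx=\frac43+\pi\sqrt{c_1/c_2}.
$$

Let $t_1$ be the first time at which $\mu\ge c_2$. It precedes the crossing, and $u=0$ on $[0,t_1)$. While $x\ge1$ we have $\dot\mu\ge\mu$. So within time $\ln(1+2c_1/c_2)$ after $t_1$, either $x$ has reached $1$ or $v$ has saturated. In the latter case, $x$ reaches $1$ within one more time unit. Altogether $T-t_1\le T_0$, that is, $t_1\ge\delta$.

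Hence every minimizer vanishes on $[0,\delta)$. The uncontrolled flow preserves $(1,2)$, so the closed loop follows it forever and converges to $1$. ∎

### 5.2 Sussmann's Condition with Positive Drift Weight

By (F1), every condition $\mathcal S(\theta)$ guarantees local controllability. The next result shows that only $\theta=0$ guarantees the conclusion of Theorem 10. As in classical controllability examples [14], a square competes with a high odd power. We design the square so that a cheapest maneuver has a fixed duration and can be postponed at no cost.

**Proposition 13.** Let $\theta\in(0,1]$ and $0<\delta<T$. There is a polynomial system with two inputs that satisfies $\mathcal S(\theta)$ at $x^\star=0$ and has the following property. For $\ell(u)=\|u\|^2$ and any constraint sets with $0\in\operatorname{int}\mathbb X$, there are feasible equilibria $x_\varepsilon\ne0$, converging to $0$ as $\varepsilon\to0$, at which some minimizer vanishes on $[0,\delta]$. With this choice of minimizer, the closed loop remains at $x_\varepsilon$ forever.

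*Proof.* Multiplying all vector fields by a constant rescales time, so we may assume $T-\delta\ge\pi$. Choose an integer $j$ with $4\theta(j-3)>21$, and put
$$
b=2j+1,\qquad \phi(y_0,y_1,y_2)=b\,y_0y_2-(b-1)y_1^2+b^2y_0^2 . \tag{10}
$$
The system on $\mathbb R^{j+3}$ is
$$
\dot y_i=y_{i+1}\ \ (0\le i\le j-2),\qquad \dot y_{j-1}=u_1,\qquad \dot w=u_2,\qquad \dot q=y_0^3,\qquad \dot z=\phi^2-w^{25}.
$$

*Step 1: Condition $\mathcal S(\theta)$.* Write $f_0=A+P$, where $A=\sum_{i\le j-2}y_{i+1}\partial_{y_i}$ and $P=y_0^3\partial_q+(\phi^2-w^{25})\partial_z$. Modulo $\partial_q$ and $\partial_z$, the fields $\operatorname{ad}_{f_0}^if_1$ and $f_2$ span all directions. Moreover, $\operatorname{ad}_{f_2}^{25}f_0=-25!\,\partial_z$. The field $g=\operatorname{ad}_{f_0}^{j-1}f_1$ equals $\pm\partial_{y_0}$ modulo $\partial_z$, so $\operatorname{ad}_g^3f_0=\pm6\partial_q$ modulo $\partial_z$. This proves the rank condition.

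Fields of the form $\alpha(y,w)\partial_q+\beta(y,w)\partial_z$ commute with each other. Bracketing them with $A$, $f_1$, or $f_2$ differentiates their coefficients. Brackets of $A,f_1,f_2$ containing two or more control fields vanish. Hence a bracket with $n_1+n_2\ge2$ is a linear combination of derivatives of $P$, taken $n_0-1$ times along $A$, $n_1$ times along $f_1$, and $n_2$ times along $f_2$.

Since $A$ preserves degrees, the value at $0$ can be nonzero only for $(n_1,n_2)\in\{(3,0),(4,0),(0,25)\}$. A bad bracket with nonzero value therefore has $(n_1,n_2)=(4,0)$, and this value is a multiple of $\partial_z$. Each monomial of $\phi^2$ has four factors from $y_0,y_1,y_2$. Each factor must be differentiated at least $j-3$ times along $A$ before $f_1$ can remove it. So the $\theta$-weight of such a bracket is at least
$$
4+\theta+4\theta(j-3)>25+\theta .
$$
The right-hand side is the weight of $\operatorname{ad}_{f_2}^{25}f_0$, and $\mathcal S(\theta)$ follows.

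*Step 2: A control that waits.* Define
$$
\psi(t)=\cos^bt\ \ \text{for }|t|\le\tfrac\pi2,\qquad \psi(t)=0\ \ \text{otherwise},\qquad E=\int_{\mathbb R}(\psi^{(j)})^2 . \tag{11}
$$
Then $\psi\in C^{2j}(\mathbb R)$. Write $\phi[y]=\phi(y,\dot y,\ddot y)$. Direct differentiation gives
$$
\phi[s^b]=b^2s^{2b-1}(\ddot s+s), \tag{12}
$$
and hence $\phi[\psi]=0$.

Let $x_\varepsilon$ be the equilibrium with $q=-\varepsilon^3\int\psi^3$ and all other coordinates zero. The control $u_1(t)=\varepsilon\psi^{(j)}(t-T+\frac\pi2)$, $u_2=0$ steers $x_\varepsilon$ to $0$ at cost $\varepsilon^2E$. It is admissible for small $\varepsilon>0$, and it vanishes on $[0,\delta]$.

*Step 3: Optimality.* Let $u\in\mathcal U_T(x_\varepsilon)$ have cost at most $\varepsilon^2E$. Extend $y=y_0/\varepsilon$ by zero outside $[0,T]$, and put $\eta=\|\phi[y]\|_{L^2}$. The boundary conditions and the cost bound show that $y$ satisfies the hypotheses of Lemma 15 in Appendix B. Thus $\eta$ is bounded independently of $u$ and $\varepsilon$, and
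$$
\|u_1\|_{L^2}^2\ge\varepsilon^2(E-C\eta^{1/6}).
$$
From $z(0)=z(T)=0$ and $|w|\le\sqrt T\|u_2\|_{L^2}$ we get
$$
\varepsilon^4\eta^2=\int_0^Tw^{25}\,dt\le T^{27/2}\|u_2\|_{L^2}^{25}.
$$
Consequently,
$$
J_T(u)\ge\varepsilon^2E-C\varepsilon^2\eta^{1/6}+T^{-27/25}\varepsilon^{8/25}\eta^{4/25}.
$$
Since $\eta$ is bounded and $4/25<1/6$, the last term dominates the middle one for all sufficiently small $\varepsilon$. Hence $J_T(u)\ge\varepsilon^2E$, and the control of Step 2 is a minimizer. ∎

This example relies on the free choice of the minimizer in Algorithm 5. We make no claim about variants with a prescribed tie-breaking rule.

## 6 Conclusions

The convergence that [8] established for the mobile robot holds, at an exponential rate, for all driftless systems. It persists in the presence of drift if the Hermes condition holds at an interior set point and the cost has order $p>1$. The reason is inequality (7), which takes the place of the uniform distribution of effort. Within Sussmann's scale of conditions and the scale of cost orders, neither hypothesis can be relaxed.

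The results concern the nominal model with a terminal equality constraint. With drift, they cover measurable controls and controls held on a fine grid, but not a prescribed number of pieces with free switching times. The rate $\gamma$ depends on local steering constants and has not been optimized.

## Appendix

### A Local Steering under the Hermes Condition

The following estimates use the classical method of graded approximation [5, 12]. The passage from local controllability to a regular family of controls goes back to Grasse [9]. We give the proof in order to obtain constants that are uniform in $h$.

**Proposition 14.** Let the Hermes condition hold at $x^\star\in\operatorname{int}\mathbb X$, and let $0<\delta<T$. There are a neighborhood $\mathcal N$ of $x^\star$, a function $|\cdot|_*:\mathcal N\to\mathbb R_{\ge0}$, and constants $C_1,\Lambda,h_1>0$ such that the following holds in class (M), and in class (H) for $h\le h_1$.

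(i) Every $x\in\mathcal N$ satisfies $V_\delta(x)\le C_1|x|_*^p$ and $|x|_*\le C_1d(x)^{1/r}$.

(ii) If $\tau\le T$, $u\in\mathcal U_\tau(x)$, and $\|u\|_{L^1}\le\Lambda$, then $x\in\mathcal N$ and $|x|_*\le C_1\|u\|_{L^1}$.

*Proof.* *Step 1: Coordinates.* Let $\mathcal F=\{\operatorname{ad}_{f_0}^kf_i:k\ge0,\ 1\le i\le m\}$. Since $\operatorname{ad}_{f_0}$ is a derivation, $E_s$ is spanned by the values of brackets of at most $s$ members of $\mathcal F$. Say that a smooth function $a$ has *order at least $s$* if $g_1\cdots g_la(x^\star)=0$ for all $0\le l<s$ and all $g_i\in\mathcal F$.

For $s\le r$, these are linear conditions on the finite-dimensional space of $r$-jets at $x^\star$. Hence some finite subfamily of $\mathcal F$ defines the same spaces $E_s$ and the same notion of order at least $s$, for all $s\le r$.

Apply the theorem on privileged coordinates [4, Section 4], [13, Section 2.1] to this finite bracket-generating family. It provides coordinates $y_1,\dots,y_n$ centered at $x^\star$ and weights $r_j\in\{1,\dots,r\}$ such that, for $s\le r$:

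- $E_s=\operatorname{span}\{\partial_{y_j}|_{x^\star}:r_j\le s\}$;
- a function has order at least $s$ if and only if every monomial $y^\alpha$ in its Taylor series satisfies $\sum_jr_j\alpha_j\ge s$.

For $i\ge1$, the function $f_iy_j$ has order at least $r_j-1$. The function $f_0y_j$ has order at least $r_j$. Indeed,
$$
g_1\cdots g_lf_0a=f_0g_1\cdots g_la-\sum_{i=1}^lg_1\cdots[f_0,g_i]\cdots g_la,
$$
where $f_0(x^\star)=0$ and $[f_0,g_i]\in\mathcal F$.

Put $|x|_*=\max_j|y_j(x)|^{1/r_j}$. The second inequality in (i) then holds near $x^\star$.

*Step 2: Rescaling.* Let $D_\varepsilon=\operatorname{diag}(\varepsilon^{r_j})$. The substitution $y=D_\varepsilon\xi$, $u=\varepsilon v$ turns (1) into
$$
\dot\xi=f_0^\varepsilon(\xi)+\sum_iv_if_i^\varepsilon(\xi),\qquad f_0^\varepsilon=D_\varepsilon^{-1}f_0\circ D_\varepsilon,\quad f_i^\varepsilon=\varepsilon D_\varepsilon^{-1}f_i\circ D_\varepsilon . \tag{13}
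$$
By Step 1 and Taylor's theorem, these fields converge as $\varepsilon\to0$ to polynomial fields $\hat f_0,\dots,\hat f_m$ with $\hat f_0(0)=0$. The convergence is locally uniform, with all derivatives.

If a bracket with $s$ control fields has value $e\in E_s$ at $x^\star$, the same bracket for (13) has value $\varepsilon^sD_\varepsilon^{-1}e$ at $0$. This converges to the part of $e$ in the coordinates of weight $s$. Therefore the limit system satisfies the rank condition. By the Hermes condition, its symmetrized bad brackets vanish at $0$, so (F1) applies to it.

Put $\delta'=\delta/3$. Choose $\beta>0$ such that the limit system can steer every $\xi$ with $|\xi|_*\le\beta$ to $0$ in time $\delta'$. All controls $v$ in Steps 2 and 3 satisfy $\|v(t)\|\le1$.

*Step 3: Proof of (i).* The fields $\partial_t+\hat f_0$ and $\partial_t+\hat f_0+\hat f_i$, $1\le i\le m$, satisfy the rank condition at the origin of $\mathbb R\times\mathbb R^n$. Apply (F2), and restrict the local inverse of the resulting map to a slice of constant time. This gives a time $\tau_0\le\delta'$ and a point $\zeta_0$ with $|\zeta_0|_*<\beta$ such that every $\zeta$ near $\zeta_0$ is reached from $0$ in time $\tau_0$. The control that reaches $\zeta$ depends continuously on $\zeta$ in $L^1$.

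Append a fixed control that steers $\zeta_0$ to $0$ in time $\delta'$. Its flow is a local diffeomorphism. After prepending a rest, we obtain an $L^1$-continuous family of controls on $[0,2\delta']$ that steer $0$ to each point $a$ of a closed ball $\mathcal B$ about $0$.

Now fix $\xi_0$ with $|\xi_0|_*=\beta$, and prepend a control that steers $\xi_0$ to $0$ in time $\delta'$. This gives an $L^1$-continuous family $(v_a)_{a\in\mathcal B}$ on $[0,\delta]$ that steers the limit system from $\xi_0$ to $a$.

Replace the limit system by (13) and $\xi_0$ by a nearby point $\xi$. In class (H), also replace $v_a$ by its averages over the grid intervals. These averages converge to $v_a$ in $L^1$ as $h\to0$, uniformly in $a$, because the family is compact in $L^1$. By continuous dependence, the new endpoint $F(a)$ is continuous in $a$ and tends uniformly to $a$ as $(\varepsilon,h,\xi)\to(0,0,\xi_0)$. The trajectories stay in a fixed compact set. For parameters close to this limit, $a\mapsto a-F(a)$ maps $\mathcal B$ into itself. By Brouwer's theorem, $F$ has a zero.

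Finitely many such neighborhoods cover the compact set $\{|\xi|_*=\beta\}$. So there are $\varepsilon_1,h_1>0$ such that, for $\varepsilon\le\varepsilon_1$ and $h\le h_1$, system (13) can steer every point of this set to $0$ in time $\delta$, within a fixed compact set.

For $x\ne x^\star$ close to $x^\star$, take $\varepsilon=|x|_*/\beta$. Then $u=\varepsilon v$ steers $x$ to $x^\star$ with $\|u(t)\|\le\varepsilon$. For small $\varepsilon$ the constraints hold, because $x^\star\in\operatorname{int}\mathbb X$ and $0\in\operatorname{int}\mathbb U$. Hence $V_\delta(x)\le\bar c\,\delta\beta^{-p}|x|_*^p$ on a neighborhood $\mathcal N$ of $x^\star$.

*Step 4: Proof of (ii).* Let $L=\|u\|_{L^1}$. If $L=0$, then $x=x^\star$, so assume $L>0$. The fields in (13) converge in $C^1$ on the unit box, and $f_0^\varepsilon(0)=0$. Thus there is $C$ such that
$$
\|\dot\xi\|_\infty\le C(\|\xi\|_\infty+\|v\|)\qquad\text{for }\|\xi\|_\infty\le1\text{ and all small }\varepsilon .
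$$
Take $\varepsilon=2Ce^{CT}L$, which is small if $\Lambda$ is. Follow the trajectory backwards from $\xi(\tau)=0$. As long as it remains in the unit box, Gronwall's inequality gives $\|\xi\|_\infty\le Ce^{CT}L/\varepsilon=1/2$. So it never leaves the box, and $|x|_*\le\varepsilon=2Ce^{CT}L$. For small $\Lambda$, this also gives $x\in\mathcal N$. ∎

### B An Energy Bound for Approximate Solutions

**Lemma 15.** Let $j\ge3$ and $T>0$, and let $b,\phi,\psi,E$ be given by (10) and (11). There is $C=C(j,T)$ with the following property. Suppose that $y\in H^j(\mathbb R)$ is supported in $[0,T]$ and satisfies $\int(y^{(j)})^2\le E$ and $\int y^3=\int\psi^3$. Then $\eta:=\|\phi[y]\|_{L^2}\le C$, and
$$
\int(y^{(j)})^2\ge E-C\eta^{1/6}.
$$

*Proof.* All constants below depend only on $j$ and $T$. The functions $y,\dot y,\ddot y$ are uniformly bounded, so $\eta\le C$. It suffices to prove
$$
\int(y^{(j)})^2\ge E-C\sigma^{1/2}\qquad\text{whenever }0<\sigma\le\sigma_0\text{ and }\eta\le\sigma^3, \tag{14}
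$$
for a small constant $\sigma_0$. Indeed, we can then let $\sigma$ decrease to $\eta^{1/3}$, and the case $\eta\ge\sigma_0^3$ follows by enlarging $C$.

*Step 1: Shape of the peaks.* Consider the components $I$ of $\{|y|>\sigma\}$ on which $\mu_I:=\max_I|y|\ge2\sigma$. Let $t_I$ be a point where this maximum is attained. On $\bar I$, put $s=(|y|/\mu_I)^{1/b}\le1$. Then $s(t_I)=1$ and $\dot s(t_I)=0$. By (12),
$$
|\ddot s+s|=\frac{s\,|\phi[y]|}{b^2y^2}\le\frac{|\phi[y]|}{\sigma^2}.
$$
Variation of constants gives
$$
|s(t)-\cos(t-t_I)|\le\sqrt T\,\eta/\sigma^2\le\sqrt T\,\sigma\qquad(t\in\bar I). \tag{15}
$$

For small $\sigma_0$ we have $s\ge(\sigma/\mu_I)^{1/b}>\sqrt T\sigma$ on $\bar I$. So the cosine in (15) is positive there, and $\bar I\subset(t_I-\frac\pi2,t_I+\frac\pi2)$. At the endpoints of $I$ we have $s\le2^{-1/b}$. By (15), the length of $I$ is bounded below, and hence there are at most $C$ such components.

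Put $g_I=y(t_I)\psi(\cdot-t_I)$. By (15), $|y-g_I|\le C\sigma$ on $\bar I$. In particular, $|g_I|\le C\sigma$ at the endpoints of $I$. By monotonicity, the same bound holds everywhere outside $I$. Outside all the selected components, $|y|\le2\sigma$. Therefore $g=\sum_Ig_I$ satisfies $\|y-g\|_{L^\infty}\le C\sigma$.

*Step 2: Size of the peaks.* By Step 1,
$$
\int\psi^3=\int y^3\le\sum_I\int_I|y|^3+8T\sigma^3\le\sum_I\mu_I^3\int\psi^3+C\sigma .
$$
It follows that $\sum_I\mu_I^2\ge(\sum_I\mu_I^3)^{2/3}\ge1-C\sigma$.

*Step 3: Energy.* Since $g\in C^{2j}$ has compact support, convexity and integration by parts give
$$
\int(y^{(j)})^2\ge\int(g^{(j)})^2+2(-1)^j\int g^{(2j)}(y-g)\ge\int(g^{(j)})^2-C\sigma .
$$
Because $b-j\ge b/2$, we have $|\psi^{(j)}|\le C\psi^{1/2}$. Thus $|g_I^{(j)}|\le C|g_I|^{1/2}\le C\sigma^{1/2}$ outside $I$. Distinct components are disjoint, so every cross term in $\int(g^{(j)})^2$ has modulus at most $C\sigma^{1/2}$. By Step 2,
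$$
\int(g^{(j)})^2\ge E\sum_I\mu_I^2-C\sigma^{1/2}\ge E-C\sigma^{1/2},
$$
which proves (14). ∎
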